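# When does the naïve estimator of a Poisson regression model need no correction for measurement errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the naïve slope estimator of a Poisson regression model with one explanatory variable and a classical measurement error, without any moment condition on the explanatory variable. We assume that the slope is nonzero and that the error has a finite mean and a finite moment generating function at some point beyond the true slope. The known attenuation occurs if the count $Y$ satisfies $E[Y\log Y]<\infty$. We show that otherwise the naïve slope is either consistent or has no limit in probability. For errors without atoms, we give a necessary and sufficient condition for its consistency. We also give a necessary and sufficient condition for the corrected score equation to have a consistent root. If the tail of $Y$ is slowly varying, the naïve slope is consistent and the corrected one is not. As examples, we treat a Gamma explanatory variable with a normal or Gamma error for every positive slope.

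## 1 Introduction

An error in an explanatory variable usually attenuates the estimated regression coefficient. The estimator that ignores the error is called the naïve estimator, and much of the theory of errors-in-variables models concerns its correction. In a Poisson regression model, the bias is computed from an expected score, which exists only if the counts have a finite mean. This is a real restriction. With a positive slope, it excludes lognormal, Pareto, and Student explanatory variables. It also excludes counts that follow Zipf's law $P(Y>t)\sim c/t$.

Kukush et al. [2] compared the naïve, corrected score, and structural quasi score estimators under normality. The corrected score is due to Stefanski [3] and Nakamura [4], and Guo and Li [5] treated it for Poisson regression with general errors. Wada and Kurosawa [1] allowed general distributions of the explanatory variable $X$ and the error. They required, among other things, that the moment generating function of $X$ exist at the true slope. They then derived the bias of the naïve estimator and proposed a corrected naïve estimator. Egger et al. [6] obtained non-normal limits for the Poisson pseudo-likelihood estimator under heavy-tailed shocks, with a correctly specified conditional mean. In probability theory, Darling [7] showed that the largest term dominates a sum with slowly varying tails. Breiman [8] found random limits for averages with heavy-tailed weights, and LePage et al. [9] represented stable limits by series. We use these three ideas below.

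In this study, we ask what the naïve estimator estimates when the requirement of [1] fails, and whether it should still be corrected. We assume a nonzero slope and the moment condition (A) on the error given in Section 2. We show that a biased probability limit exists if and only if $E[Y\log Y]<\infty$. We determine all distributions of $X$ for which the corrected score has a consistent root and, for errors without atoms, all those for which the naïve slope is consistent. To our knowledge, only sufficient conditions were known for the first problem, and the second has not been studied. If $P(Y>t)$ is regularly varying with index $-\alpha$, the results under (A) are as follows.

| Tail of the counts | Naïve slope | Corrected score |
|---|---|---|
| $\alpha\ge1$, $E[Y\log Y]<\infty$ | attenuated | consistent root |
| $\alpha=1$, $E[Y\log Y]=\infty$ | consistent | consistent root |
| $0<\alpha<1$ | random limit | no consistent root |
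| $\alpha=0$ | consistent | no consistent root |

All results concern the slope, and we make no claim about the intercept.

In Section 2, we introduce the model and the tail conditions. In Section 3, we derive the limits of the naïve estimator. In Section 4, we study its correction. In Section 5, we apply the results to the two examples of [1].

## 2 Preliminary

In this section, we define the model, the estimator, and the conditions used later.

### 2.1 Poisson regression models with errors

Let
$$Y\mid X\sim Po(\exp(\beta_0+\beta_1X)),\qquad W=X+U,$$
where $U$ is independent of $(X,Y)$. We observe $n$ independent copies of $(Y,W)$. We write $M$ and $K$ for moment and cumulant generating functions. Except in Section 5.2, we assume the following.

**(A)** $\beta_1\ne0$, $X$ and $U$ are nondegenerate, $E|U|<\infty$, and $M_U(\gamma\beta_1)<\infty$ for some $\gamma>1$.

Replacing $X$ by $\beta_0+\beta_1X$ and $U$ by $\beta_1(U-E[U])$ divides the slope estimators by $\beta_1$. In the derivations we therefore take
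$$\beta_0=0,\qquad\beta_1=1,\qquad E[U]=0,$$
so that $X$ denotes the linear predictor. Then $K_U'$ is positive and increasing on $(0,\gamma)$. The theorems are stated in the original units.

### 2.2 The naïve estimator

The naïve estimator solves $\sum_i\{Y_i-\exp(b_0+b_1W_i)\}(1,W_i)'=0$. Eliminating the intercept shows that $\hat b_n=\hat\beta_1^{(N)}/\beta_1$ is a zero of
$$\Delta_n(b)=m_n(b)-T_n,\qquad m_n(b)=\frac{\sum W_ie^{bW_i}}{\sum e^{bW_i}},\qquad T_n=\frac{\sum Y_iW_i}{\sum Y_i}.$$
Almost surely, for all large $n$, two observations have positive counts and different $W_i$. Then $m_n$ increases strictly from $\min W_i$ to $\max W_i$, and $T_n$ lies strictly between these values. Thus $\hat b_n$ exists uniquely without any moment condition, and
$$\hat b_n<b\iff\Delta_n(b)>0,\qquad \hat b_n>b\iff\Delta_n(b)<0.\tag{1}$$

### 2.3 Tail conditions

Let $\alpha=\sup\{a\ge0:E[Y^a]<\infty\}$. For $f(y)=y^a$ or $y\log y$, the mean of $f$ under $Po(\lambda)$ is asymptotic to $f(\lambda)$ as $\lambda\to\infty$. Hence $\alpha=\sup\{a\ge0:E[e^{aX}]<\infty\}$, and $E[Y\log Y]<\infty$ is equivalent to $E[X^+e^X]<\infty$.

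For $a>0$, put
$$\bar F(x)=P(X>x),\qquad\phi_a(d)=(1+ad)e^{-ad},\qquad H_a(x)=E[\phi_a((x-X)^+)].$$
The function $H_a$ is positive and continuous, decreases to zero, and satisfies
$$\bar F(x-B)\le H_a(x-B)\le e^{aB}H_a(x)\qquad(B\ge0).\tag{2}$$
We use three conditions.

**(L)** $P(Y>t)$ is slowly varying as $t\to\infty$.

**(Z)** $\int_1^tE[Y\wedge s]\,s^{-1}ds$ is slowly varying as $t\to\infty$.

**(P)** For any two disjoint compact intervals $I,I'$, the linear predictor $X$ satisfies
$$\min\{P(X-x\in I),\,P(X-x\in I')\}=o(H_1(x))\qquad(x\to\infty).$$

Condition (L) implies $\alpha=0$. Condition (Z) holds whenever $E[Y\wedge t]$ is slowly varying. In particular, it holds if $E[Y]<\infty$ or if $P(Y>t)$ is regularly varying with index $-1$.

We express (L) and (Z) in terms of $X$. The mean of $y\wedge t$ under $Po(\lambda)$ is increasing and concave in $\lambda$, is at most $\lambda\wedge t$, and is at least $t-\sqrt t$ at $\lambda=t$. It is therefore at least $(1-t^{-1/2})(\lambda\wedge t)$, and so
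$$E[Y\wedge t]\sim E[e^X\wedge t].$$
For $0\le\alpha<1$, a tail is regularly varying with index $-\alpha$ if and only if this truncated mean is regularly varying with index $1-\alpha$ (Karamata's theorem and the monotone density theorem [10]). Hence $P(Y>t)$ has index $-\alpha$ if and only if
$$\bar F(x+s)/\bar F(x)\to e^{-\alpha s}\quad\text{for every }s.\tag{3}$$
For any $\alpha\geq0$, Karamata's theorem shows that (3) implies
$$E[e^{a(X-x)};X\le x]/\bar F(x)\to\alpha/(a-\alpha)\qquad(a>\alpha).\tag{4}$$

Next, let
$$J(x)=e^xH_1(x)=\int_{-\infty}^x(x-y)e^y\bar F(y)\,dy.$$
Then $J'(x)=E[e^{X\wedge x}]$, $J''(x)=e^x\bar F(x)$ almost everywhere, and $J\to\infty$. Condition (Z) says that $J(x+1)\sim J(x)$. Since $J'$ is nondecreasing, this is equivalent to $J'=o(J)$. The latter implies $\bar F=o(H_1)$, because $e^x\bar F(x)\le J'(x)$. Conversely, if $J''\le\varepsilon^2J$ eventually, multiplying by $2J'$ and integrating gives $J'^2\le\varepsilon^2J^2+C$. Therefore
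$$\text{(Z)}\iff J'=o(J)\iff\bar F=o(H_1).\tag{5}$$
In this case $J(x)=e^{o(x)}$, so $\alpha\ge1$. Applying this to $aX$, we obtain
$$\bar F=o(H_a)\ \Longrightarrow\ \alpha\ge a.\tag{6}$$

### 2.4 Conditioning on the explanatory variable

Relabel the sample so that $X_1\ge\dots\ge X_n$, breaking ties by the original labels. We call this vector the *design*. Put
$$S=\sum e^{X_i},\quad p_i=e^{X_i}/S,\quad\bar x=\sum p_iX_i,\quad z_i=X_i-\bar x,\quad d_i=X_1-X_i.$$
Fix $c_0$ with $P(|X|\le c_0)>1/2$. A deterministic sequence of designs with $n\to\infty$ is *regular* if $X_1\to\infty$ and eventually at least $n/2$ points lie in $[-c_0,c_0]$. If $X$ is unbounded above, the random designs are almost surely regular. Limits proved conditionally along regular sequences then hold unconditionally, provided that their convergence hypotheses hold in probability. This follows by taking almost surely convergent subsequences and using dominated convergence.

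We write $A\asymp_pB$ if $A/B$ is positive with probability tending to one and both $A/B$ and $B/A$ are $O_p(1)$. We use two elementary facts about i.i.d. integrable variables $\xi_i$ that are independent of the weights $w_i$.

**(F1)** If $w_i\ge0$ and $\xi_i>0$, then $\sum w_i\xi_i\asymp_p\sum w_i$. This is Markov's inequality applied to $\sum w_i\xi_i$ and to $\sum w_i1\{\xi_i<\varepsilon\}$.

**(F2)** If $\sum|w_i|=O_p(1)$ and $\max|w_i|\to_p0$, then $\sum w_i(\xi_i-E[\xi_i])\to_p0$. This follows by truncation and Chebyshev's inequality.

Along a regular sequence, we have
$$\frac{\sum Y_i}{S}\to_p1,\qquad\frac{\sum d_iY_i}{\sum d_ie^{X_i}}\to_p1,\qquad T_n=\bar x+\sum p_iU_i+o_p(1).\tag{7}$$
To see this, note that $S\ge\max(e^{X_1},ne^{-c_0}/2)$, which gives the first limit. Since $x^2e^x<1$ for $x<0$,
$$\sum d_i^2e^{X_i}\le2X_1\sum d_ie^{X_i}+4n,\qquad\sum d_ie^{X_i}\ge(X_1-c_0)ne^{-c_0}/2.$$
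Chebyshev's inequality gives the second limit. The variable $\sum Y_iz_i/S$ has mean zero and variance $\sum p_iz_i^2/S\le(X_1^2+n/S)/S\to0$. Finally, (F2) applies to $\sum w_iU_i$ with $w_i=(Y_i-e^{X_i})/S$, because $E\sum w_i^2=1/S$. This proves the third relation.

## 3 Properties of the naïve estimator

In this section, we determine the possible probability limits of the naïve slope and derive the conditions for its consistency. We then obtain its limit distribution when $P(Y>t)$ is regularly varying with index in $(-1,0)$.

### 3.1 The law of large numbers

For $b>0$, let $\kappa(b)=E[Xe^{bX}]/E[e^{bX}]$ if $E[X^+e^{bX}]<\infty$, and let $\kappa(b)=\infty$ otherwise. Applying the strong law to $(W-c)e^{bW}$ for each $c$, we obtain
$$m_n(b)\to\kappa(b)+K_U'(b)\quad\text{a.s.}\qquad(0<b<\gamma).\tag{8}$$

If $E[Y\log Y]<\infty$, then $T_n\to\kappa(1)$ almost surely. The function $\kappa+K_U'$ is continuous and strictly increasing on $(0,1]$. It is below $\kappa(1)$ near $0$ and above $\kappa(1)$ at $1$. Thus $\hat b_n$ converges almost surely to a point of $(0,1)$. This is the limit found in [1].

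In the rest of Section 3, we assume $E[Y\log Y]=\infty$. Then $\alpha\le1$ and $X$ is unbounded above. The strong law gives $\bar x\to\infty$ and $\sum Y_iX_i/\sum Y_i\to\infty$. Moreover, $\sum Y_iU_i/\sum Y_i=O_p(1)$ by independence. Hence $T_n\to_p\infty$, and (8) yields
$$\Delta_n(b)\to_p-\infty\qquad(0<b<\alpha).\tag{9}$$

### 3.2 Three types of design

We condition on a regular sequence of designs.

**Type I (an isolated maximum).** Let $b\in(0,\gamma)$, $b\ne1$. Suppose that $d_2\to\infty$ and $\sum e^{-(b\wedge1)d_i}=O(1)$. Put $D_b=\sum d_ie^{-bd_i}$. We have
$$W_1-m_n(b)=\frac{\sum_{i\ge2}(d_i+U_1-U_i)e^{-bd_i+bU_i}}{\sum e^{-bd_i+bU_i}},\qquad W_1-T_n=\frac{\sum_{i\ge2}(d_i+U_1-U_i)Y_ie^{-X_1}}{\sum Y_ie^{-X_1}}.\tag{10}$$
In the numerators, the parts containing $U_1-U_i$ have absolute means $O(D_b/d_2)$ and $O(D_1/d_2)$. Thus (F1) and (7) give $W_1-m_n(b)\asymp_pD_b$ and $W_1-T_n\asymp_pD_1$. Since $d_2\to\infty$, the ratio $D_b/D_1$ tends to $0$ if $b>1$ and to $\infty$ if $b<1$. Therefore
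$$P((b-1)\Delta_n(b)>0)\to1.\tag{11}$$

For the next two types, fix $b=1+\varepsilon\in(1,\gamma)$ and put
$$Q_n=\sum p_iz_i^+e^{\varepsilon z_i}\ \ge\ \tfrac12\sum p_i|z_i|.$$

**Type II (widely spread weights).** Suppose that $Q_n\to\infty$. Fix $c>0$ and let $v_i=z_i+U_i-c$. Then $m_n(b)>\bar x+c$ if and only if
$$\sum p_ie^{U_i}v_ie^{\varepsilon v_i}>0.$$
The negative terms have total size at most $\varepsilon^{-1}\sum p_ie^{U_i}=O_p(1)$.

Fix $C>0$. The weights $p_iz_ie^{\varepsilon z_i}$ with $z_i\ge2(C+c)$ sum to $Q_n-O(1)$. With probability at least $1-2P(U<-C)$, half of this weight belongs to indices with $U_i\ge-C$. The term of each such index is at least a fixed positive multiple of its weight. Since $C$ and $c$ are arbitrary, $m_n(b)-\bar x\to_p\infty$. By (7),
$$\Delta_n(b)\to_p\infty.\tag{12}$$

**Type III (small weights).** Suppose that $Q_n=O(1)$ and $p_1\to0$. For $z_i<0$, we have $p_i|z_i|\le p_1|z_i|e^{z_i}\le p_1$. For $z_i\ge0$ and any $B>0$, we have $p_iz_i\le Bp_1+Q_ne^{-\varepsilon B}$. Thus $\max p_i|z_i|\to0$. Since $\sum p_iz_i=0$, (F2) gives
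$$m_n(1)-\bar x=\frac{\sum p_i(z_i+U_i)e^{U_i}}{\sum p_ie^{U_i}}\to_pK_U'(1),\qquad T_n-\bar x\to_p0.$$
Therefore
$$\Delta_n(b)\ge\Delta_n(1)\to_pK_U'(1)>0.\tag{13}$$

### 3.3 Sufficient conditions for consistency

Write $X_i=q(V_i)$, where $q(v)=\inf\{x:\bar F(x)\le v\}$ and $V_1<\dots<V_n$ are uniform order statistics with empirical distribution function $G_n$. Both $\sup_{0<v\le1}G_n(v)/v$ and $\sup_{V_1\le v\le1}v/G_n(v)$ are $O_p(1)$ [11]. Thus the empirical tail of $X$ is within a factor $R_n=O_p(1)$ of $\bar F$ on $(-\infty,X_1)$. Let $J_n$ be the empirical version of $J$. Integration gives
$$R_n^{-1}\le\frac{J_n(x)}{J(x)}\le R_n,\qquad R_n^{-1}\le\frac{J_n'(x)}{J'(x)}\le R_n\qquad(x\le X_1).\tag{14}$$

**Condition (L).** Fix $a>0$ and $j\in\{1,2\}$. Given $V_j=v$, put $x=q(v)$. By (4) and $\bar F(x)\le v$, the conditional mean of $\sum_{i>j}e^{a(X_i-X_j)}$ is at most
$$\frac n{1-v}E[e^{a(X-x)};X\le x]=nv\cdot o(1)\qquad(v\to0).$$
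Since $nV_j=O_p(1)$, this sum tends to zero in probability, as in [7]. In particular, $d_2\to_p\infty$.

For $b\ge1/2$ and $d_2\ge1$,
$$\sum_{i\ge3}d_ie^{-bd_i}\le Cd_2e^{-bd_2}\sum_{i\ge3}e^{(X_i-X_2)/4}.$$
Hence $i=2$ dominates the numerators in (10), and $i=1$ dominates the denominators. We obtain $\Delta_n(b)\to_p0$ for each $b\in(1,\gamma)$, and, for each fixed $z$,
$$\Delta_n(1+z/d_2)=d_2e^{-d_2}\{1-e^{U_2-U_1-z}+o_p(1)\}.$$
By (1), $d_2(\hat b_n-1)\to_dU_2-U_1$. Thus $\hat b_n$ is consistent.

**Condition (Z).** Here $\alpha=1$. We show that $\sum p_i|z_i|\to_p\infty$. Suppose that $\sum p_i|z_i|\le A$, and let $x^*$ be a median of the $X_i$ under the weights $p_i$. Then
$$\bar x-A\le x^*\le X_1,\qquad\sum p_i|X_i-x^*|\le A,\qquad nJ_n'(x^*)\ge S/2.$$
Consequently,
$$nJ_n(x^*)=nJ_n'(x^*)+\sum(x^*-X_i)^+e^{X_i}\le(1+2A)\,nJ_n'(x^*).$$
By (14), $J(x^*)/J'(x^*)\le(1+2A)R_n^2$. Since $\bar x\to\infty$, (5) shows that $P(\sum p_i|z_i|\le A)\to0$. Hence (12) holds for every $b\in(1,\gamma)$. Together with (9), this proves consistency.

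**Condition (P).** Suppose that $\alpha=1$, that (P) holds, and that $U$ has no atoms. Put $\Sigma_n=\sum\phi_1(d_i)$. We first show that, for each $B>1$,
$$P(\Sigma_n\le B\text{ and some }d_i\in[1/B,B])\to0.\tag{15}$$
By (14), $\Sigma_n\ge nH_1(X_1)/R_n$. Thus, on $\{\Sigma_n\le B,\ R_n\le C\}$,
$$X_1\ge y_n:=\min\{x:H_1(x)\le BC/n\},\qquad y_n\to\infty.$$
Let $h=1/(2B)$. For integers $l\ge0$, let $a_l$ and $a_l'$ be the probabilities that $X-y_n-lh$ lies in $[0,h]$ and in $[-B,-h]$, respectively. The expected number of pairs with $X_i\ge y_n$ and $X_i-X_j\in[1/B,B]$ is at most
$$n^2\sum_la_la_l'\le n^2\,\sup_l(a_l\wedge a_l')\sum_l(a_l+a_l').$$
The supremum is $o(H_1(y_n))$ by (P), and the last sum is $O(H_1(y_n))$ by (2). The bound tends to zero. Letting $C\to\infty$ proves (15).

Choose $B_n\to\infty$ so slowly that (15) holds with $B=B_n$ and $P(X_1\ge B_n)\to1$. Let $\mathcal G_n$ be the set of designs that avoid the event in (15) with $B=B_n$, satisfy $X_1\ge B_n$, and have at least half of their points in $[-c_0,c_0]$. Then $P(\mathcal G_n)\to1$.

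Fix $b\in(1,\gamma)$. By (9), it suffices to prove $P(\Delta_n(b)>0)\to1$ along every sequence of designs in $\mathcal G_n$. We may pass to subsequences. By (12) and (13), only the case in which $Q_n$ is bounded and $p_1$ is bounded away from zero remains.

In this case $z_1\le Q_n/p_1$ and $\Sigma_n=(1+z_1)/p_1$ are bounded. Hence eventually no $d_i$ lies in $[1/B_n,B_n]$. The number $r$ of indices with $d_i<1/B_n$ is bounded, so we may take it to be constant. If $r=1$, (11) applies. If $r\ge2$, we have
$$\sum_{i>r}p_i\le z_1/B_n\to0,\qquad\sum_{i>r}(1+d_i)e^{-bd_i}\le e^{-(b-1)B_n}\Sigma_n\to0.$$
Using (7) and $\bar x\le X_1$, we obtain
$$\Delta_n(b)\ge\frac{\sum_{i\le r}U_ie^{bU_i}}{\sum_{i\le r}e^{bU_i}}-\frac1r\sum_{i\le r}U_i+o_p(1).$$
The difference of the two averages has a fixed distribution. It is almost surely positive because $U_1\ne U_2$. This proves consistency.

### 3.4 Necessary conditions for consistency

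**Two clusters.** We show that, along suitable sample sizes, the sample can imitate a data set with only two points.

Let $0<a\le1$, $x_\nu\to\infty$, and $n=n_\nu=\lceil1/H_a(x_\nu)\rceil$. Call $s$ *occupied* if
$$\liminf_\nu\,nP(|X-x_\nu-s|<\rho)>0\quad\text{for every }\rho>0.$$
If $\liminf nP(X-x_\nu\in I)>0$ for a compact interval $I$, then $I$ contains an occupied point along a subsequence. Indeed, we may take any support point of a weak limit of the conditional laws on $I$.

Let $s_1,s_2$ be occupied and let $u_1,u_2$ lie in the support of $U$, with equalities allowed. Put $w_j=s_j+u_j$ and
$$\delta(b)=\frac{w_1e^{bw_1}+w_2e^{bw_2}}{e^{bw_1}+e^{bw_2}}-\frac{w_1e^{s_1}+w_2e^{s_2}}{e^{s_1}+e^{s_2}}.$$
We claim that, for $b\in[a,\gamma)$ and $\varepsilon>0$,
$$\liminf_\nu P(|\Delta_n(b)-\delta(b)|<\varepsilon)>0.\tag{16}$$

Let $B=|s_1|+|s_2|+1$ and $\rho<1$. Let $\mathcal E$ be the event that exactly $2r$ observations have $X>x_\nu-B$, and that they form two groups of size $r$, with $(X-x_\nu,U)$ within $\rho$ of $(s_j,u_j)$ in group $j$. If $\pi_1,\pi_2$ are the probabilities of these two neighborhoods, then
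$$P(\mathcal E)\ge\binom n{2r}\pi_1^r\pi_2^r\{1-\bar F(x_\nu-B)\}^n.$$
By (2), this is bounded away from zero for fixed $r$ and $\rho$.

The quantity $\Delta_n(b)$ is a difference of two ratios, formed from the sums of
$$e^{b(W_i-x_\nu)},\quad(W_i-x_\nu)e^{b(W_i-x_\nu)},\quad Y_ie^{-x_\nu},\quad(W_i-x_\nu)Y_ie^{-x_\nu}.\tag{17}$$
Given $\mathcal E$, the other $n-2r$ observations are i.i.d., conditioned on $X\le x_\nu-B$. Since $a\le b\wedge1$, their contribution to each sum has absolute mean at most $CnH_a(x_\nu)\le2C$, where $C$ does not depend on $r$ or $\rho$. In the two groups, $Y_ie^{-X_i}\to_p1$. We divide the four sums by $r$ and choose $\rho$ small and $r$ large. Markov's inequality then gives (16).

**Choice of the levels.** Suppose that (L) fails and $\limsup\bar F/H_a>0$. We claim that $x_\nu$ can be chosen so that
$$\liminf_\nu P(x_\nu<X\le x_\nu+1)/H_a(x_\nu)>0.\tag{18}$$
By (2), there is $c>0$ with $\bar F(i)\ge cH_a(i)$ for arbitrarily large integers $i$. Since (3) fails with $\alpha=0$, there is $\theta\in(e^{-a},1)$ with $\bar F(j+1)\le\theta\bar F(j)$ for arbitrarily large integers $j$. Given such an $i$, take the first such $j\ge i$. Then $\bar F(l)\le\theta^{l-j}\bar F(j)$ for $i\le l\le j$.

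Since $\phi_a(d+d')\le\phi_a(d)\phi_a(d')$,
$$H_a(j)\le\phi_a(j-i)H_a(i)+\sum_{l=i}^{j-1}\phi_a(j-l-1)\bar F(l)+\bar F(j)\le C\bar F(j).$$
Here $C$ does not depend on $i$ or $j$, because $\sum_{l\ge0}\phi_a(l)\theta^{-l}<\infty$. Finally, $P(j<X\le j+1)\ge(1-\theta)\bar F(j)$. This proves (18).

Under (18), we take $s_1=s_2$ and $u=u_1-u_2\ne0$ in (16). Then $\delta(a)=(u/2)\tanh(au/2)>0$, and hence
$$\limsup_nP(\hat b_n<a)>0.\tag{19}$$

**The case $\alpha<1$.** Suppose that (L) fails, and fix $\alpha<a<b<1$. By (6), both (18) and (19) hold.

By (11), there is $A$ such that the conditional probability of $\Delta_n(b)<0$ is at least $1/2$ for every design that has at least half of its points in $[-c_0,c_0]$ and satisfies
$$\min(n,X_1,d_2)\ge A,\qquad\sum e^{-bd_i}\le6.$$
Otherwise, the exceptions would form a regular sequence contradicting (11).

Consider the event that exactly one $X_i$ exceeds $x_\nu-A$ and that it lies in $(x_\nu,x_\nu+1]$. By (2) and (18), its probability is bounded away from zero. Given this event, $d_2\ge A$, and $\sum e^{-bd_i}$ has mean at most $3$ for large $\nu$. Markov's inequality therefore gives $\limsup P(\hat b_n>b)>0$. Together with (19), this excludes every constant limit in probability.

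**The case $\alpha=1$.** By (9), any constant limit is at least $1$. If (Z) holds, the limit is $1$. If (Z) fails, (5) gives (19) with $a=1$, so any constant limit is at most $1$.

Suppose now that (P) fails and $U$ has no atoms. With $a=1$ and suitable $x_\nu$, there are occupied points $s_1>s_2$. The support of $U$ has no isolated points, so we can choose $0<u_2-u_1<s_1-s_2$. Then $0<w_1-w_2<s_1-s_2$, and $\delta(b)<0$ for some $b\in(1,\gamma)$. By (16), $\limsup P(\hat b_n>b)>0$, so $\hat b_n$ is inconsistent.

Any limit in probability of $\hat b_n$ is constant by the Hewitt–Savage zero–one law. We have therefore proved the following theorem.

**Theorem 1.** *Assume the model of Section 2.1 and (A). If $E[Y\log Y]<\infty$, then $\hat\beta_1^{(N)}/\beta_1$ converges almost surely to a constant in $(0,1)$. If $E[Y\log Y]=\infty$, then $\hat\beta_1^{(N)}$ is either consistent or has no limit in probability, and the following statements hold.*

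1. *If $\alpha<1$, the naïve slope is consistent if and only if (L) holds. In that case,*
$$d_2\,(\hat\beta_1^{(N)}/\beta_1-1)\to_d\beta_1(U-U'),$$
*where $d_2\to_p\infty$ is the gap between the two largest linear predictors and $U'$ is an independent copy of $U$.*
2. *If $\alpha=1$, then $P(\hat\beta_1^{(N)}/\beta_1>b)\to1$ for every $b<1$. Condition (Z) is sufficient for consistency. If $U$ has no atoms, condition (P) is necessary and sufficient.*

The theorem leaves consistency undecided only when $U$ has atoms, $\alpha=1$, and (Z) fails.

For a fixed distribution of $X$, the equality $\alpha=1$ holds for at most one positive slope. Suppose that $M_U$ is finite everywhere. Then the naïve slope is consistent at two different positive slopes if and only if $X$ is long-tailed, that is, $P(X>x+1)\sim P(X>x)$. In that case it is consistent at every positive slope.

### 3.5 The random limit

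Suppose that (3) holds with $0<\alpha<1$, and choose $x_n$ with $n\bar F(x_n)\to1$. Let $\Theta_1<\Theta_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, independent of i.i.d. errors $U_i$. For fixed $r$, $(nV_i)_{i\le r}\to_d(\Theta_i)_{i\le r}$. Hence the largest values of $X_i-x_n$ converge jointly to $-\alpha^{-1}\log\Theta_i$. For these observations, $Y_ie^{-X_i}\to_p1$.

Fix $b\in(\alpha,\gamma)$ and $\alpha<a<b\wedge1$, and consider the sums (17) centered at $x_n$. By (4), the observations with $X_i\le x_n-A$ contribute an absolute mean of at most
$$CnE[e^{a(X-x_n)};X\le x_n-A]\to C'e^{-(a-\alpha)A}.$$
They are therefore negligible as $A\to\infty$. This extends to $b\ge\gamma$. Indeed, if their sum of $e^{W_i-x_n}$ is below $1$, all their $W_i-x_n$ are negative, and their absolute contributions decrease in $b$.

The same estimates apply to the limiting series. With $w_i=-\alpha^{-1}\log\Theta_i+U_i$, we obtain for every $b>\alpha$
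$$\Delta_n(b)\to_d\Delta(b)=\frac{\sum w_ie^{bw_i}}{\sum e^{bw_i}}-\frac{\sum w_i\Theta_i^{-1/\alpha}}{\sum\Theta_i^{-1/\alpha}}.\tag{20}$$
The function $\Delta$ is continuous and strictly increasing. It is positive for large $b$, because its first term tends to $\max w_i$. Only finitely many $w_i$ exceed any level, whereas $\sum e^{\alpha w_i}=\sum e^{\alpha U_i}/\Theta_i=\infty$. Hence $\Delta(b)\to-\infty$ as $b\downarrow\alpha$.

Thus $\Delta$ has a unique zero, and (1) gives convergence in distribution to it. By Theorem 1, this zero cannot be constant. We obtain the following theorem.

**Theorem 2.** *Assume (A), and let $P(Y>t)$ be regularly varying with index $-\alpha\in(-1,0)$. Then $\hat\beta_1^{(N)}/\beta_1$ converges in distribution to the unique zero in $(\alpha,\infty)$ of the function $\Delta$ in (20), with $w_i=-\alpha^{-1}\log\Theta_i+\beta_1U_i$. The limit is nondegenerate.*

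## 4 Corrected naïve estimator

In this section, we determine when the correction is valid. The corrected naïve slope of [1] solves
$$K_X'(t)=K_W'(\hat\beta_1^{(N)})-E[U].$$
This form requires $M_X(\beta_1)<\infty$. To obtain a form that is defined for every $X$, we take the law of $U$ as known. We replace $K_W$ by its empirical version $\hat K_W$ and $K_X$ by $\hat K_W-K_U$. Since $\hat K_W'=m_n$ and $m_n(\hat\beta_1^{(N)})=T_n$, the equation becomes
$$m_n(t)-K_U'(t)=T_n-E[U].\tag{21}$$
This is exactly the corrected score equation [3–5] with the intercept eliminated. We say that it has a *consistent root* if every neighborhood of $\beta_1$ contains a root with probability tending to one. In normalized units, (21) reads $\Psi_n(b):=\Delta_n(b)-K_U'(b)=0$.

Fix $0<b'<1<b''<\gamma$. First, suppose that (Z) holds. If $E[Y\log Y]<\infty$, (8) gives $\Psi_n(b)\to\kappa(b)-\kappa(1)$, which has the sign of $b-1$. Otherwise, (9) gives $\Psi_n(b')\to_p-\infty$, and Section 3.3 gives $\Psi_n(b'')\to_p\infty$. In both cases, $(b',b'')$ contains a root with probability tending to one.

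Next, suppose that (Z) fails. Both $\Delta_n$ and $K_U'$ are increasing, so there is no root in $[b',b'']$ on the event
$$\Delta_n(b'')<K_U'(b').\tag{22}$$
If (L) holds, Section 3.3 gives $\Delta_n(b'')\to_p0$, and the probability of (22) tends to one. If (L) fails, (5) gives (18) with $a=1$. We then apply (16) with $s_1=s_2$ and $u_1=u_2$, so that $\delta=0$. The probability of (22) is bounded away from zero along a subsequence. This proves the following theorem.

**Theorem 3.** *Assume (A). Equation (21) has a consistent root if and only if (Z) holds. Under (L), for every compact interval $I\subset(0,\gamma)$, the probability that (21) has a root with $t/\beta_1\in I$ tends to zero.*

**Example 1.** Let $X$ have a lognormal, Pareto, or Student distribution, let $U\sim N(0,\sigma^2)$, and let $\beta_1>0$. Then (L) holds. For every $\sigma^2>0$, the naïve slope is consistent, whereas the corrected score has no consistent root, although it uses the true error distribution.

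**Example 2.** Let $U$ be normal, $(\beta_0,\beta_1)=(0,1)$, and $P(X=2^j)\propto\exp(-2^j+2^{j/2})$ for $j\ge1$. Then $\alpha=1$, $E[Y]=\infty$, and $H_1(2^j)=O(P(X=2^j))$. Thus (Z) fails. Condition (P) holds because the gaps between the atoms diverge. Hence only the naïve slope is consistent. If each atom is split equally between $2^j$ and $2^j+1$, then (P) also fails, and neither estimator is consistent.

## 5 Case studies

In this section, we return to the two examples of [1]. There the explanatory variable has a Gamma distribution with rate $\lambda$, and the bias is computed for $\beta_1<\lambda$. We treat $\beta_1\ge\lambda$. The linear predictor satisfies (3) with $\alpha=\lambda/\beta_1$.

### 5.1 Case 1

Let $X\sim\Gamma(k,\lambda)$ and $U\sim N(0,\sigma^2)$. If $\beta_1>\lambda$, the naïve slope has a nondegenerate limit in $(\lambda,\infty)$ by Theorem 2, and (21) has no consistent root. If $\beta_1=\lambda$, condition (Z) holds and both estimators are consistent. We derive the limit distribution of the naïve slope in this case.

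By (7), we may compute in normalized units with $X\sim\Gamma(k,1)$ and $U\sim N(0,\tau^2)$, where $\tau=\lambda\sigma$. Let $n\bar F(x_n)=1$, so that $x_n\sim\log n$. For $0<s\le1$, the sum $\sum e^{X_i}1\{X_i\le sx_n\}$ has mean asymptotic to $s^kx_ne^{x_n}/k$ and variance $O(e^{2x_n})$. The terms with $X_i>x_n$ total $O_p(e^{x_n})$. Thus $S\sim x_ne^{x_n}/k$ in probability.

It follows that the distribution of $X_i/x_n$ under the weights $p_i$ converges to $\mathrm{Beta}(k,1)$. Its mean and variance also converge, because $X_1/x_n\to_p1$. Their limits are
$$\mu=\frac k{k+1},\qquad v=\frac k{(k+1)^2(k+2)}.$$
The same argument applies to $W_i/x_n$ under weights proportional to $e^{W_i}$, because $\max|U_i|=o_p(x_n)$. For $|b-1|\le C/x_n^2$, the ratios $e^{bW_i}/e^{W_i}$ tend to one uniformly. Hence the weighted variance satisfies $m_n'(b)/x_n^2\to_pv$ uniformly in this range.

Put $\eta_i=e^{U_i-\tau^2/2}-1$. For fixed indices, the weights $p_iz_i$ converge jointly in distribution to $\mu/\Theta_i$. Moreover, $p_i|z_i|\le O_p(1)e^{X_i-x_n}$ uniformly in $i$, and (4) gives
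$$E\sum e^{2(X_i-x_n)}1\{X_i\le x_n-A\}\to e^{-A}.$$
Since the $\eta_i$ have mean zero and finite variance, $\sum p_iz_i\eta_i\to_d\mu\mathcal C$, where $\mathcal C=\sum\eta_i/\Theta_i$. As $p_1\to_p0$, (7) and (F2) give
$$\Delta_n(1)=\tau^2+\sum p_iz_i\eta_i+o_p(1).$$
Therefore
$$(\log n)^2\left(\frac{\hat\beta_1^{(N)}}{\beta_1}-1\right)\to_d-\frac{\tau^2+\mu\,\mathcal C}{v}.$$
By Campbell's formula and $E[\eta]=0$,
$$\log E[e^{it\mathcal C}]=\int_0^\infty E[e^{it\eta s}-1]\frac{ds}{s^2}=-\frac\pi2|t|\,E|\eta|-it\,E[\eta\log|\eta|].$$
Thus, at the boundary of the parameter range in [1], the naïve slope converges to the true slope at the rate $(\log n)^{-2}$, with a Cauchy limit.

### 5.2 Case 2

Let $X\sim\Gamma(k_1,\lambda)$, $U\sim\Gamma(k_2,\lambda)$, and $\beta_1\ge\lambda$. Here (A) fails, and we use the original units.

For $0<t<\lambda$, $m_n(t)$ has a finite limit. The proof of $T_n\to_p\infty$ in Section 3.1 needs only a finite mean of the error. Hence $\Delta_n(t)\to_p-\infty$.

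For $t>\lambda$, the truncation argument of Section 3.5, applied directly to $W\sim\Gamma(k_1+k_2,\lambda)$, gives $m_n(t)=\max W_i+O_p(1)$. We also have $T_n\le\max X_i+O_p(1)$. The maximum of $n$ independent $\Gamma(k,\lambda)$ variables is $\lambda^{-1}\{\log n+(k-1)\log\log n\}+O_p(1)$. Hence
$$\Delta_n(t)\ge(k_2/\lambda)\log\log n+O_p(1)\to_p\infty.$$
By (1), $\hat\beta_1^{(N)}\to_p\lambda$ for every $\beta_1\ge\lambda$.

For $\beta_1>\lambda$, this is a biased constant limit with $E[Y]=\infty$. Given any $\gamma\in(0,1)$, we have $M_U(\gamma\beta_1)<\infty$ when $\beta_1$ is close enough to $\lambda$. Therefore Theorem 1 becomes false if the exponent $\gamma>1$ in (A) is replaced by any $\gamma\in(0,1)$.
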